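# Index-1 matrices in a symmetric interval matrix: an $n^{1-\varepsilon}$ hardness gap and $\exists\mathbb R$-completeness

Claude

*Autonomous unpublished manuscript*

**Abstract** A branch-and-bound search for transition states can discard a region whose interval Hessian contains no nonsingular matrix of index 1. Nerantzis and Adjiman showed that this condition is NP-hard to decide. We strengthen their theorem in two ways, for $n\times n$ symmetric interval matrices with rational endpoints written in binary. First, for every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish an interval matrix that contains a nonsingular index-1 matrix from one whose members all have more than $n^{1-\varepsilon}$ negative eigenvalues. Second, the exact problem is complete for the existential theory of the reals. It stays hard for this class when all members of a no-instance have more than $n^c$ non-positive eigenvalues, for some constant $c>0$. Both reductions are deterministic.

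**Keywords** Transition states · Interval matrix · Inertia · Hardness of approximation · Existential theory of the reals

## 1 Introduction

The subject of this paper is the following question. Given an $n\times n$ symmetric interval matrix $[M]$ with rational endpoints in binary, does some $M\in[M]$ have one negative and $n-1$ positive eigenvalues? We call such an $M$ a TS matrix, since it has the inertia of the Hessian at a transition state (TS). If $[M]$ encloses the Hessians of a function over a box and the answer is no, the box can be fathomed.

Several related problems are known to be intractable. Nemirovskii [14] and Rohn [17] proved that it is NP-hard to check positive semidefiniteness and positive definiteness of an interval matrix. Hladík [9] studied the approximation of the extreme eigenvalues, and Hladík, Daney and Tsigaridas [10] studied the ranges of the inner ones. A survey is given in [11].

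The closest work is that of Nerantzis and Adjiman [15], who proposed tests for fathoming boxes and proved that the question above is NP-hard [15, Theorem 7.4]. We know of no stronger published result for it. Every matrix in their reduction has index 0 or 1. Their theorem therefore leaves room for an efficient test that succeeds whenever all members have high index. It also leaves open whether the problem is in NP.

There is related work on the rank. Deciding whether a linear space of real matrices contains a matrix of rank one is complete for $\exists\mathbb R$, the class of the existential theory of the reals [3,18]. Guruswami, Ren and Tang [7] use moment matrices to prove inapproximability of the rank in a matrix space promised to contain a rank-one matrix. Those problems allow arbitrary linear relations among the entries, whereas the entries of an interval matrix vary independently, and being a TS matrix is an open condition. Completions with a single eigenvalue of one sign are studied in hyperbolic distance geometry [16].

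We prove two results.

- For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish the case where $[M]$ contains a TS matrix from the case where every member has index greater than $n^{1-\varepsilon}$ (Theorem 4.5). The index never exceeds $n$, so the exponent is optimal.
- The exact problem is $\exists\mathbb R$-complete. Hardness persists when every member of a no-instance has more than $n^c$ non-positive eigenvalues, for an absolute constant $c>0$ (Theorem 5.6).

Sect. 2 fixes the notation, and Sect. 3 gives a construction common to both reductions. The two theorems are proved in Sects. 4 and 5. Sect. 6 derives consequences for regional tests, and Sect. 7 concludes.

## 2 Preliminaries

A symmetric interval matrix $[M]$ is the set of symmetric matrices whose entries lie in given compact intervals, which may be single points. Eigenvalues are counted with multiplicity and ordered as $\lambda_1\ge\dots\ge\lambda_n$. Unmarked norms are Euclidean for vectors and spectral for matrices.

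**Definition 2.1** (*Index*) For a symmetric matrix $M$, $\operatorname{index}(M)$ is the number of negative eigenvalues and $\nu_0(M)$ is the number of non-positive eigenvalues. As in [15], $\operatorname{index}([M])=\min_{M\in[M]}\operatorname{index}(M)$.

Thus $M$ is a TS matrix exactly when $\operatorname{index}(M)=\nu_0(M)=1$. The two numbers are the largest dimensions of subspaces on which the form of $M$ is negative definite and negative semidefinite, respectively.

**Definition 2.2** (*The class $\exists\mathbb R$*) A problem is in $\exists\mathbb R$ if it reduces in polynomial time to the solvability over $\mathbb R$ of a system of integer polynomial equations and inequalities.

One has $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$ [4,18].

**Definition 2.3** (*Gap problem*) Distinguishing case (a) from case (b) is hard for a class if every problem in the class has a deterministic polynomial-time reduction sending yes-instances to (a) and no-instances to (b).

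## 3 Proposed approach

A direct sum of interval matrices adds their indices, so it destroys the TS property of a yes-instance. We instead combine many conditions so that they share one negative direction.

A *simple system* in $x\in\mathbb R^l$ is a finite list of symmetric matrices
$$A_j(x)=C_j+U_jXV_j^T+V_jXU_j^T,\qquad X=\operatorname{diag}(x),$$
with rational $C_j,U_j,V_j$. In other words, the coefficient of each variable in each $A_j$ has the form $uv^T+vu^T$.

Stack the $U_j$ into a matrix $U$ and the $V_j$ into $V$, and put $S=\|U\|_F^2+\|V\|_F^2$. For $\Lambda>0$ and a symmetric matrix $Y$ whose diagonal blocks are the $C_j$, let
$$M(x,Y)=\begin{bmatrix}\Lambda I&X&\Lambda U^T\\ X&\Lambda I&\Lambda V^T\\ \Lambda U&\Lambda V&\Lambda UU^T+\Lambda VV^T+Y\end{bmatrix}.$$
Its order is $2l$ plus the sum of the orders of the $A_j$. Let each $x_i$ range over $[-\xi,\xi]$, and let each entry of $Y$ outside the diagonal blocks range over $[-\beta,\beta]$. Every parameter occupies exactly one symmetric pair of positions. The matrices $M(x,Y)$ therefore form a symmetric interval matrix, denoted by $[M](\Lambda,\xi,\beta)$.

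**Lemma 3.1** *(i) For all real $x$ and $Y$ and every $j$,*
$$\operatorname{index}(M(x,Y))\ge\operatorname{index}(A_j(x)),\qquad \nu_0(M(x,Y))\ge\nu_0(A_j(x)).$$
*(ii) Let $\|x\|_\infty\le\xi$ and $\delta>0$. Suppose that every $A_j(x)$ has at most one eigenvalue less than $\delta$, that some $A_j(x)$ has a negative eigenvalue, and that*
$$(\Lambda-\xi)\delta>S\xi^2,\qquad \beta\ge\delta+\max_j\|A_j(x)\|+S\xi.\tag{1}$$
*Then $[M](\Lambda,\xi,\beta)$ contains a TS matrix.*

*Proof* The form of $M(x,Y)$ at $(a,b,y)$ is
$$\Lambda\|a'\|^2+\Lambda\|b'\|^2+2a^TXb+y^TYy,\qquad a'=a+U^Ty,\quad b'=b+V^Ty.$$
On the subspace where $a'=b'=0$ and $y$ is supported on block $j$, this is the form of $A_j(x)$. This proves (i).

For (ii), choose vectors $p_j$ with $A_j(x)+p_jp_j^T\succeq\delta I$ and $\|p_j\|^2\le\delta+\|A_j(x)\|$, and stack them into $p$. Set
$$Y=\bigoplus_j\big(A_j(x)+p_jp_j^T\big)-pp^T-UXV^T-VXU^T.$$
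Its diagonal blocks are the $C_j$, and its other entries have modulus at most $\beta$. Put $\alpha=(\|a'\|^2+\|b'\|^2)^{1/2}$. On the hyperplane $p^Ty=0$ the form equals
$$\Lambda\alpha^2+2a'^TXb'-2a'^TXV^Ty-2y^TUXb'+\sum_jy_j^T\big(A_j(x)+p_jp_j^T\big)y_j,$$
which is at least $(\Lambda-\xi)\alpha^2-2\xi\sqrt S\,\alpha\|y\|+\delta\|y\|^2$. By (1), the form is positive definite on the hyperplane, so $\nu_0(M(x,Y))\le1$. By (i), the index is at least 1. □

## 4 Complexity of bounding the index

We reduce from 3-SAT. An assignment is encoded as the pole of a rational function, and the clauses become linear difference equations. The variables of the simple system are the values of the unknown functions at finitely many nodes.

### 4.1 Isolating an assignment

**Theorem 4.1** (Guruswami, Umans and Vadhan [8, Theorem 3.3]) *Let $E$ be an irreducible polynomial of degree $m$ over $\mathbb F_q$, and let $h,r$ be positive integers. For $y\in\mathbb F_q$ and a polynomial $f$ over $\mathbb F_q$ of degree less than $m$, put*
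$$\Gamma_y(f)=\big((f^{h^i}\bmod E)(y)\big)_{0\le i<r}\in\mathbb F_q^r.$$
*Every set $\mathcal A$ of at most $h^r$ such polynomials satisfies $\sum_y|\Gamma_y(\mathcal A)|\ge\big(q-(m-1)(h-1)r\big)|\mathcal A|$.*

Fix an integer $r\ge4$. Implied constants in this section depend only on $r$. Let $\Phi$ be a 3-CNF formula with $m$ variables and at most $m$ clauses. Adding unused variables ensures this, and lets us assume that $m$ is large. Choose powers of two $h,q$ and define $k$ by
$$m^r\le h<2m^r,\qquad 2mrh\le q<4mrh,\qquad k=h^r.$$
The polynomial $E$ can be found in deterministic polynomial time [19]. We read an assignment in $\mathbb F_2^m$ as the coefficient vector of $f$. Since $h$ and $q$ are powers of two, each $\Gamma_y$ is $\mathbb F_2$-linear, an observation due to Cheraghchi (see [5]).

**Corollary 4.2** *For every $\mathcal A\subseteq\mathbb F_2^m$ with $1\le|\mathcal A|\le k$ there are $\alpha\in\mathcal A$ and $y\in\mathbb F_q$ such that $\Gamma_y(\alpha')\ne\Gamma_y(\alpha)$ for all other $\alpha'\in\mathcal A$.*

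*Proof* By Theorem 4.1, some $y$ has $|\Gamma_y(\mathcal A)|>|\mathcal A|/2$. One of its fibres in $\mathcal A$ is then a singleton. □

### 4.2 The difference equations

For each pair $\sigma=(y,C)$, with $y\in\mathbb F_q$ and $C$ a clause, define a homomorphism $\varphi_\sigma:\mathbb Z^m\to\mathbb F_q^r\times\mathbb F_2^3$. It records $\Gamma_y(v\bmod2)$ and the coordinates of $v\bmod 2$ at the variables of $C$. The truth value of $C$ is constant on each fibre. Linear algebra over $\mathbb F_2$ gives the following in polynomial time.

- A set $\Omega_\sigma\subseteq\{0,1\}^m$ consisting of one vector from each non-empty fibre on which $C$ is true. Its size is at most $d=8q^r$.
- A list of at most $m^2+m$ nonzero vectors $b_{\sigma i}\in\ker\varphi_\sigma$. It consists of $0/1$ vectors forming a basis of the kernel modulo 2, followed by $m$ copies of $-2e_j$ for each unit vector $e_j$.

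Put $\tau=2m^2+2m+3$ and $N=2d+(\tau+1)k+1$, and let $s$ be the least integer with $2^s>\tau k$. The unknown functions are
$$F,\qquad G_j\ (1\le j\le m),\qquad G_{\sigma i},\qquad H_{\sigma j}\ (1\le j\le s).$$
Let $J$ be their number. Since $m^r\le h$ and $s=O(\log m)$,
$$N=O(h^{r+1}),\qquad J=O(qm^3)=O(h^2).\tag{2}$$

Let $K=8Jk+N+9$, and write $\langle v\rangle=\sum_{j=1}^mv_jK^j$ for $v\in\mathbb Z^m$. We shall use *uniqueness of digits*: if $\sum_jc_jK^j=0$ with integers $|c_j|<K$, then all $c_j$ vanish. Put
$$\Delta_aG(t)=G(t-a)-G(t),\qquad Z_\sigma(t)=\prod_{v\in\Omega_\sigma}(t-\langle v\rangle).$$
The equations are
$$t\Big(F-\sum_{j=1}^m\Delta_{K^j}G_j\Big)(t)=1,\tag{3}$$
$$Z_\sigma(t)\Big(F-\sum_i\Delta_{\langle b_{\sigma i}\rangle}G_{\sigma i}\Big)(t)=\Delta_{K^j}H_{\sigma j}(t)\qquad\text{for all }\sigma\text{ and }1\le j\le s.\tag{4}$$

Let $T=\{i+\frac12:1\le i\le N\}$ and $T_F=T$. Every other unknown $G$ occurs with a single shift $a$, which is a nonzero multiple of $K$. For it, let $T_G$ be the disjoint union of $T$ and $T-a$. For every unknown $G$, including $F$, introduce a real variable $x_{G,t}$ for each $t\in T_G$. It stands for $G(t)$. We use two kinds of *test matrices*.

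1. For each equation, take the $N\times N$ diagonal matrix of its residuals at the nodes $t\in T$.
2. For each unknown $G$, take $L_G=\Pi_G\operatorname{diag}(x_{G,t})V_G$. Here $V_G=(t^i)_{t\in T_G,\,0\le i\le k}$, and $\Pi_G$ is the orthogonal projection of $\mathbb R^{T_G}$ whose kernel consists of the value vectors of polynomials of degree at most $d+k$.

The second kind comes from the Welch–Berlekamp decoding equation [21]. All coefficients are rational and computable in polynomial time. The coefficient of each variable in each test matrix has rank at most one. For the first kind, this holds because a variable enters a given equation at no more than one node of $T$.

**Lemma 4.3** *If $\Phi$ is satisfiable, there is an $x$ with $\|x\|_\infty\le2^{m^{O(1)}}$ at which every test matrix has rank at most one.*

*Proof* Let $\alpha\in\{0,1\}^m$ satisfy $\Phi$, and take $F=1/(t-\langle\alpha\rangle)$. Note that
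$$\Delta_a\frac1{t-p}=\frac1{t-p-a}-\frac1{t-p}.$$
Suppose that $p$ is an integer and $\langle\alpha\rangle-p$ is the sum of a sublist of the integers $a_i$. Telescoping gives $F-\sum_i\Delta_{a_i}G_i=1/(t-p)$, where each $G_i$ is zero or of the form $1/(t-p_i)$ with $p_i\in\mathbb Z$. With $p=0$ this solves (3).

Given $\sigma$, let $v\in\Omega_\sigma$ lie in the fibre of $\alpha$. Subtracting suitable basis vectors from $\alpha-v$ leaves a vector with even entries in $[-m-1,0]$. Hence $\alpha-v$ is the sum of a sublist of the $b_{\sigma i}$. We can therefore make the left side of (4) equal to the polynomial $Z_\sigma(t)/(t-\langle v\rangle)$. Its degree is less than $d$, so it equals $\Delta_{K^j}H_{\sigma j}$ for a polynomial $H_{\sigma j}$ of degree at most $d$.

Let $x$ list the values of these functions. It is computable from $\alpha$ in polynomial time, which gives the bound. All residuals vanish. If $G$ is a polynomial, then $L_G=0$. If $G=1/(t-p)$, then $L_G$ vanishes on the hyperplane of polynomials with a root at $p$. □

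### 4.3 Unsatisfiable formulas

To obtain a nonsingular matrix we shall shift eigenvalues by a small amount. The converse of Lemma 4.3 must therefore be quantitative.

**Lemma 4.4** *There is a positive integer $c_0$, depending only on $r$, with the following property. If $\Phi$ is unsatisfiable, then at every real $x$ some test matrix has at least $k+1$ singular values greater than $2^{-m^{c_0}}$.*

*Proof* Let $\delta>0$, and suppose that at $x$ every test matrix has at most $k$ singular values greater than $\delta$. Call a quantity *small* if its modulus is at most $2^{m^{O(1)}}\delta$, uniformly in $x$ and $\Phi$. It suffices to show that the number 1 is small.

*Step 1: rational functions.* The matrix $L_G$ has $k+1$ columns. So there are a polynomial $Q_G$ of degree at most $k$, with coefficient vector of norm 1, and a polynomial $P_G$ of degree at most $d+k$, such that
$$|Q_G(t)x_{G,t}-P_G(t)|\le\delta\qquad(t\in T_G).\tag{5}$$
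Put $R_G=P_G/Q_G$.

The $Q_G$ have at most $Jk$ complex roots $\zeta$ in total. Choose $\rho\in[\frac18,\frac14]$ at distance at least $\gamma=1/(32Jk)$ from every number $\operatorname{dist}(\zeta,\mathbb Z)$. For $p\in\mathbb Z$, let $D_p$ be the closed disc with centre $p$ and radius $\rho$. Every circle $\partial D_p$ is at distance at least $\gamma$ from all the roots. Call $p$ *active* for $G$ if $D_p$ contains a root of $Q_G$. At most $k$ integers are active for $G$, and $R_G$ is holomorphic near every other $D_p$.

If $Q_G=c\prod_i(z-\zeta_i)$, then $1\le|c|\prod_i(1+|\zeta_i|)$. Also $|z-\zeta|/(1+|\zeta|)\ge\gamma/(2+|z|)$ whenever $|z-\zeta|\ge\gamma$. Hence
$$|Q_G(z)|\ge\big(\gamma/(2+|z|)\big)^k\qquad\text{on every }\partial D_p.\tag{6}$$

We claim that the $R_G$ satisfy (3) and (4) with small error on all circles $\partial D_p$ with $|p|\le K^{m+s+2}$. Each equation has the form $\sum_if_i(t)G^{(i)}(t-a_i)=f_0$. There are at most $\tau$ terms, the $G^{(i)}$ are unknowns, the $a_i$ are integers, $\deg f_i\le d$ and $f_0\in\{0,1\}$. Write $P_i(z)=P_{G^{(i)}}(z-a_i)$ and $Q_i(z)=Q_{G^{(i)}}(z-a_i)$. The polynomial
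$$\Psi=\Big(\sum_if_i\frac{P_i}{Q_i}-f_0\Big)\prod_iQ_i$$
has degree at most $2d+\tau k=N-k-1$. At $t\in T$, with $x_i=x_{G^{(i)},\,t-a_i}$,
$$\Psi(t)=\Big(\sum_if_i(t)x_i-f_0\Big)\prod_iQ_i(t)+\sum_if_i(t)\big(P_i(t)-Q_i(t)x_i\big)\prod_{i'\ne i}Q_{i'}(t).$$
At most $k$ residuals exceed $\delta$ in modulus. By (5), $\Psi$ is therefore small at $N-k$ nodes. These nodes are at least 1 apart, so Lagrange interpolation shows that $\Psi$ is small on the stated circles. Dividing by $\prod_iQ_i$ and using (6) proves the claim. Let $\eta>0$ be a small bound on all these errors.

*Step 2: locating the residues.* Write $\operatorname{res}_pR=\frac1{2\pi\mathrm i}\oint_{\partial D_p}R(z)\,dz$ and
$$R_\sigma=R_F-\sum_i\Delta_{\langle b_{\sigma i}\rangle}R_{G_{\sigma i}}.$$
We show that
$$\operatorname{res}_pR_\sigma\text{ is small whenever }|p|\le K^{m+1}\text{ and }Z_\sigma(p)\ne0.\tag{7}$$

Let $u=Z_\sigma R_\sigma$. Define the seminorm $|u|_p=\inf_g\max_{\partial D_p}|u-g|$, where $g$ runs over the functions holomorphic near $D_p$. We have $|u|_p>0$ for at most $\tau k$ integers $p$.

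Given $p$ and $j\le s$, choose integers $i_1\in[-k-1,-1]$ and $i_2\in[0,k]$ such that $p+i_1K^j$ and $p+i_2K^j$ are not active for $H_{\sigma j}$. For $z\in\partial D_p$, add up the approximate equations (4) at the points $z+iK^j$ with $i_1<i\le i_2$. The right sides telescope to
$$R_{H_{\sigma j}}(z+i_1K^j)-R_{H_{\sigma j}}(z+i_2K^j),$$
which is holomorphic near $D_p$. Provided the centres are in the range of Step 1, this gives
$$|u|_p\le(2k+1)\eta+\sum_{0<|i|\le k}|u|_{p+iK^j}.$$
Thus, if $|u|_p\ge(4k+2)\eta$, some $i$ with $0<|i|\le k$ has $|u|_{p+iK^j}\ge|u|_p/(4k)$.

Suppose that $|p|\le K^{m+1}$ and $|u|_p\ge(4k)^s(4k+2)\eta$. For each $I\subseteq\{1,\dots,s\}$, apply this move successively for the indices $j\in I$. All centres involved have modulus at most $K^{m+1}+K^{s+1}$, so Step 1 applies. We reach an integer
$$p_I=p+\sum_{j\in I}i_{I,j}K^j,\qquad0<|i_{I,j}|\le k,$$
with $|u|_{p_I}>0$. By uniqueness of digits the $2^s$ integers $p_I$ are distinct. This contradicts $2^s>\tau k$, so $|u|_p$ is small.

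If $Z_\sigma(p)\ne0$, then $1/Z_\sigma$ is holomorphic near $D_p$ and bounded by $2^d$ on it. Therefore $|\operatorname{res}_pR_\sigma|\le2^d|u|_p$, which proves (7).

*Step 3: weights on assignments.* The map $v\mapsto\langle v\rangle$ is injective on $\|v\|_\infty\le4Jk+4$, and at most $Jk$ integers are active for some unknown. Among the $Jk+1$ disjoint shells
$$\{v\in\mathbb Z^m:\ w-1\le\|v\|_\infty\le w+2\},\qquad w=2,6,\dots,4Jk+2,$$
there is thus one in which no $\langle v\rangle$ is active for any unknown. For this $w$, let $B=\{v\in\mathbb Z^m:\|v\|_\infty\le w\}$. Note that $|B|\le K^m$.

Let $b\in\mathbb Z^m$ have $\|b\|_\infty\le2$, and let $W\subseteq\mathbb Z^m$ satisfy $W+b=W$. For every unknown $G$,
$$\sum_{v\in W\cap B}\operatorname{res}_{\langle v\rangle}\Delta_{\langle b\rangle}R_G=\sum_{v\in W\cap(B-b)}\operatorname{res}_{\langle v\rangle}R_G-\sum_{v\in W\cap B}\operatorname{res}_{\langle v\rangle}R_G=0,\tag{8}$$
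because the symmetric difference of $B$ and $B-b$ lies in the chosen shell. For $\alpha\in\mathbb F_2^m$ define
$$\mu(\alpha)=\sum_{v\in B,\ v\bmod2=\alpha}\operatorname{res}_{\langle v\rangle}R_F.$$
The support of $\mu$ has at most $k$ elements. Divide the approximate equation (3) by its argument, which has modulus at least $1/8$ on the circles. Summing residues over $B$ and using (8) with $W=\mathbb Z^m$ shows that
$$1-\sum_\alpha\mu(\alpha)\text{ is small.}\tag{9}$$

Now let $\sigma=(y,C)$, and let $W$ be a fibre of $\varphi_\sigma$ on which $C$ is false. It is invariant under every $b_{\sigma i}$ and disjoint from $\Omega_\sigma$. By injectivity, $Z_\sigma(\langle v\rangle)\ne0$ for $v\in W\cap B$. So (7) and (8) give a small $\eta'$ such that, for all these fibres,
$$\Big|\sum_{\alpha\in W\bmod2}\mu(\alpha)\Big|=\Big|\sum_{v\in W\cap B}\operatorname{res}_{\langle v\rangle}R_\sigma\Big|\le\eta'.\tag{10}$$

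*Step 4: all weights are small.* By repeated use of Corollary 4.2, list the support of $\mu$ as $\alpha_1,\alpha_2,\dots$ so that some $\Gamma_{y_i}$ separates $\alpha_i$ from all later elements. Since $\Phi$ is unsatisfiable, $\alpha_i$ violates a clause $C_i$. Apply (10) with $\sigma=(y_i,C_i)$ to the fibre of $\alpha_i$. This gives
$$|\mu(\alpha_i)|\le\eta'+\sum_{j<i}|\mu(\alpha_j)|.$$
Hence $\sum_i|\mu(\alpha_i)|\le2^k\eta'$, which is small because $k=m^{O(1)}$. By (9), the number 1 is small. □

**Theorem 4.5** *Fix $\varepsilon\in(0,1)$. The following gap problem is NP-hard.*

*Instance: An $n\times n$ symmetric interval matrix $[M]$ with rational endpoints in binary.*

*Distinguish: (a) $[M]$ contains a TS matrix; (b) $\operatorname{index}([M])>n^{1-\varepsilon}$.*

*Hardness persists if (b) is required to hold after every interval of positive width is replaced by $\mathbb R$.*

*Proof* Choose $r\ge4$ with $3/(r+3)<\varepsilon$, and let $\delta=2^{-m^{c_0}}$. Form the system consisting of the constant $1\times1$ matrix $(-1)$ and, for each test matrix $L$, the matrix
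$$\delta I+\begin{bmatrix}0&L\\L^T&0\end{bmatrix}.\tag{11}$$
It is a simple system, since the coefficients of the variables in $L$ have rank at most one. The eigenvalues of (11) other than $\delta$ are $\delta$ plus or minus the nonzero singular values of $L$.

Let $\xi$ be the bound in Lemma 4.3. Choose integers $\Lambda,\beta\le2^{m^{O(1)}}$ such that (1) holds for all $x$ with $\|x\|_\infty\le\xi$, and output $[M](\Lambda,\xi,\beta)$. This takes polynomial time.

If $\Phi$ is satisfiable, Lemmas 4.3 and 3.1(ii) give (a). Otherwise, Lemmas 4.4 and 3.1(i) give $\operatorname{index}(M(x,Y))>k$ for all real $x$ and $Y$.

There are at most $2NJ$ variables and at most $2J$ test matrices, each with $O(N)$ rows and columns. By (2), $n=O(h^{r+3})$. Hence $k=h^r>n^{1-\varepsilon}$ for large $m$. □

## 5 Complexity of the exact problem

### 5.1 Three known results

**Theorem 5.1** (Abrahamsen, Adamaszek and Miltzow [1]) *It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $z=1$, $z+z'=z''$ and $zz'=1$ has a solution with all variables in $[\frac12,2]$.*

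For a linear functional $\psi$ on real polynomials, the moment matrix of order $j$ is $(\psi(bb'))$, where $b,b'$ run over the monomials of degree at most $j$.

**Theorem 5.2** (Curto and Fialkow [6]; see [12]) *Suppose that the moment matrix of order $j+1$ is positive semidefinite and has the same rank $\kappa$ as that of order $j$. Then, in degrees up to $2j+2$, $\psi$ is integration against a positive measure with $\kappa$ real atoms.*

The next statement follows from the bit-size bound for quantifier elimination [2, Theorem 14.16] and Cauchy's root bound.

**Theorem 5.3** *Let a subset of $\mathbb R$ be defined by an existential formula of length $L$ in integer polynomials of degree at most two. Its nonzero boundary points have modulus at least $2^{-2^{L^{O(1)}}}$.*

### 5.2 Moment matrices of low rank

Take an instance of Theorem 5.1. For each variable $z$, add a new variable $u$ and the equation $(2z-1)(2-z)=u^2$. Call the resulting system $\Sigma$ and its variables $z_1,\dots,z_m$. Deciding whether $\Sigma$ has a real solution is $\exists\mathbb R$-hard. All its real solutions lie in $[-2,2]^m$, and each equation has degree at most two and at most three variables. In this section, $k\ge\max(m,2)$ is the encoding length of $\Sigma$.

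Moment matrices are used to amplify rank gaps in [7]. Here we need order $2k$, for which the full moment matrix is exponentially large. We keep only monomials in at most four indeterminates, and link them by separating linear forms, as in the primitive element theorem.

For $1\le i\le m$ and $1\le a\le mk^2$, add an indeterminate $w_{ia}$ and the equation $w_{ia}=\sum_{j\le i}a^{j-1}z_j$. Write all equations, old and new, as $e=0$ for $e\in\mathcal E$. Let $\mathcal B$ be the set of monomials of degree at most $2k$ that involve at most four indeterminates. Then $|\mathcal B|=k^{O(1)}$ and $\mathcal E\subseteq\operatorname{span}\mathcal B$. For a linear functional $\psi$ on the span of the products $bb'$ with $b,b'\in\mathcal B$, put $H(\psi)=(\psi(bb'))_{b,b'\in\mathcal B}$.

**Lemma 5.4** *If $\psi(1)=1$, $H(\psi)\succeq0$, $\operatorname{rank}H(\psi)\le k$ and $\psi(e^2)=0$ for all $e\in\mathcal E$, then $\Sigma$ has a real solution.*

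*Proof* Let $I$ be a set of at most four indeterminates. The moment matrices in $I$ of orders $k,\dots,2k$ have non-decreasing ranks between 1 and $k$, so two consecutive ranks agree. By Theorem 5.2, a probability measure $\mu_I$ with at most $k$ atoms represents $\psi$ on polynomials in $I$ of degree at most $2k$. This measure is unique, because such polynomials interpolate arbitrary values on any $2k$ points. Hence $\mu_{I'}$ is a marginal of $\mu_I$ whenever $I'\subseteq I$.

For $f,f'\in\operatorname{span}\mathcal B$, write $f\sim f'$ if $\psi((f-f')^2)=0$. Since $H(\psi)\succeq0$, this is congruence modulo a linear subspace. For polynomials in $I$ of degree at most $k$, it means equality at all atoms of $\mu_I$.

We claim that for each $i$ there are an indeterminate $g$ and univariate polynomials $\pi_1,\dots,\pi_i$ of degree at most $k$ with $z_j\sim\pi_j(g)$ for all $j\le i$. For $i=1$, take $g=z_1$.

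Assume the claim for $i$, and put $\zeta=(\pi_1(g),\dots,\pi_i(g),z_{i+1})$. At the atoms of $\mu_{\{g,z_{i+1}\}}$, the vector $\zeta$ takes at most $k$ values. The form $\ell_a(\zeta)=\sum_ja^{j-1}\zeta_j$ identifies two given distinct values for fewer than $m$ choices of $a$. So some $a\le mk^2$ separates all the values. By interpolation there are polynomials $\pi'_j$ of degree less than $k$ with $\pi_j'(\ell_a(\zeta))=\zeta_j$ at these values.

The indeterminate $g'=w_{i+1,a}$ satisfies $g'\sim\ell_a(z_1,\dots,z_{i+1})\sim\ell_a(\zeta)$. At every atom of $\mu_{\{g,z_{i+1},g'\}}$ we therefore have $g'=\ell_a(\zeta)$, and so $\pi'_j(g')=\zeta_j$. Hence $z_j\sim\zeta_j\sim\pi'_j(g')$ for all $j\le i+1$. This proves the claim.

Take $g$ and $\pi_1,\dots,\pi_m$ for $i=m$, and fix an atom $\alpha$ of $\mu_{\{g\}}$. Let $e=0$ be an equation of $\Sigma$ with variable set $I$. Then $\alpha$ extends to an atom of $\mu_{I\cup\{g\}}$. At that atom $e$ vanishes, and $z_j=\pi_j(\alpha)$ for $z_j\in I$. Thus $(\pi_1(\alpha),\dots,\pi_m(\alpha))$ solves $\Sigma$. □

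### 5.3 Strict inequalities

We now replace the conditions of Lemma 5.4 by open, homogeneous ones. The tolerance comes from the dual of a repeated-squaring semidefinite program. See [20] for this use of duality, and [13] for the passage from closed to strict semidefinite feasibility.

**Lemma 5.5** *One can compute in polynomial time symmetric matrices $P(x)$ and $Q(x)$, whose entries are rational linear forms in $x$, with the following properties.*

*(i) If $\Sigma$ is solvable, there is an $x$ such that $P(x)\succ0$ and $Q(x)$ is a TS matrix.*

*(ii) If $\Sigma$ is unsolvable, then $P(x)\succ0$ implies $\operatorname{index}(Q(x))>k$.*

*Proof* Choose an integer $\omega\le2^{k^{O(1)}}$ greater than every $|bb'|$, $b,b'\in\mathcal B$, at all points where $z\in[-2,2]^m$ and the $w_{ia}$ satisfy their equations. Consider the set of $\theta\in\mathbb R$ for which some $\psi$, with $\psi(1)=1$ and all $|\psi(bb')|\le\omega$, satisfies
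$$H(\psi)+\theta I\succeq0,\qquad\sum_{e\in\mathcal E}\psi(e^2)\le\theta,\qquad\lambda_{k+1}(H(\psi))\le\theta.\tag{12}$$
By compactness this set is an interval $[\theta_0,\infty)$. If $\Sigma$ is unsolvable, Lemma 5.4 gives $\theta_0>0$.

The first and third conditions in (12) say that $H(\psi)+\theta I=W_1W_1^T$ and $\theta I-H(\psi)=W_2W_2^T-W_3W_3^T$, for square $W_1,W_2$ and some $W_3$ with $k$ columns. So Theorem 5.3 applies. Put $c_j=2^{-2^j}$. We can fix $t=k^{O(1)}$ such that $\theta_0\ge c_t$ whenever $\Sigma$ is unsolvable.

The variables are $x=(\psi,\theta,y_0,\dots,y_{t-1})$. We no longer normalise $\psi$, and we write $y_t=\psi(1)$. Let
$$D=\begin{bmatrix}y_0/2-\theta&v^T\\v&\operatorname{diag}(y_1,\dots,y_t)\end{bmatrix},\qquad v=\tfrac12(y_0,\dots,y_{t-1})^T.$$
By the Schur complement, $D\succ0$ exactly when $y_1,\dots,y_t>0$ and
$$\theta<\frac{y_0}2-\sum_{j=1}^t\frac{y_{j-1}^2}{4y_j}=c_ty_t-\sum_{j=1}^t\frac{(y_{j-1}-2c_{j-1}y_j)^2}{4y_j}.\tag{13}$$
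Let $P$ be the direct sum of $D$, the matrix $H(\psi)+\theta I$, the scalar $\theta-\sum_e\psi(e^2)$ and all scalars $\omega\psi(1)\pm\psi(bb')$. Let $Q=\theta I-H(\psi)$.

For (i), let $\psi$ be evaluation at a solution, and take $\theta=c_t/2$ and $y_{j-1}=2c_{j-1}y_j$. Then $P\succ0$. The matrix $H(\psi)$ has rank one, and its nonzero eigenvalue is at least $1>\theta$. So $Q$ is a TS matrix.

For (ii), $P\succ0$ gives $\psi(1)>0$, and we rescale $x$ so that $\psi(1)=1$. By (13), $\theta<c_t\le\theta_0$. The bounds on $\psi$ and the first two conditions in (12) hold, so the third fails. Thus $Q$ has at least $k+1$ negative eigenvalues. □

**Theorem 5.6** *Deciding whether a symmetric interval matrix with rational endpoints contains a TS matrix is $\exists\mathbb R$-complete. Moreover, for some constant $c\in(0,1)$, the following gap problem is $\exists\mathbb R$-hard.*

*Instance: An $n\times n$ symmetric interval matrix $[M]$ with rational endpoints in binary.*

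*Distinguish: (a) $[M]$ contains a TS matrix; (b) $\nu_0(M)>n^c$ for every $M\in[M]$.*

*Proof* A matrix $M$ is a TS matrix exactly when $M=W\operatorname{diag}(1,\dots,1,-1)W^T$ and $WW'=I$ for some square $W,W'$. Adding the interval bounds shows membership in $\exists\mathbb R$.

For hardness, take $P$ and $Q$ from Lemma 5.5. The matrices $e_ie_i^T$ and $(e_i+e_j)(e_i+e_j)^T$ span the symmetric matrices. So we can compute rational linear forms $f_i$ and rational vectors $u_i,v_i$, some possibly zero, with
$$P(x)=\sum_{i=1}^lf_i(x)u_iu_i^T,\qquad Q(x)=\sum_{i=1}^lf_i(x)v_iv_i^T.$$
Introduce variables $x'_1,\dots,x'_l$, and put $P'=\sum_ix_i'u_iu_i^T$ and $Q'=\sum_ix'_iv_iv_i^T$. Take $(l+1)k+1$ independent copies of $(x,x')$, and form the following list:

- the direct sum of all copies of $P'$;
- for each $i$, the direct sum of all copies of the scalar $f_i(x)-x_i'$;
- each copy of $Q'$, as a separate matrix.

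Every variable has a coefficient of rank at most one in every matrix, so this is a simple system. Its constant terms are zero. We output $[M]=[M](1,1,1)$. The construction takes polynomial time, so $n^c\le k$ for an absolute constant $c\in(0,1)$.

Suppose that $\Sigma$ is solvable. In every copy, take $x$ from Lemma 5.5(i) and each $x_i'$ slightly less than $f_i(x)$. The direct sums are then positive definite, and every $Q'$ is a TS matrix. Let $\delta_0$ be the least positive eigenvalue in the list, and let $\xi_0$ be the largest modulus of a variable. Multiply all variables by $\kappa>0$. For sufficiently small $\kappa$, condition (1) holds with $\Lambda=\beta=1$, $\delta=\kappa\delta_0$ and $\xi=\kappa\xi_0\le1$. Lemma 3.1(ii) gives a TS matrix in $[M](1,\xi,1)\subseteq[M]$.

Conversely, suppose that $\nu_0(M)\le k$ for some $M\in[M]$. By Lemma 3.1(i), each of the $l+1$ direct sums has at most $k$ summands that are not positive definite. Hence some copy has $P'\succ0$ and $x_i'<f_i(x)$ for all $i$. In that copy $P(x)\succeq P'\succ0$ and $Q(x)\succeq Q'$. Using Lemma 3.1(i) again,
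$$\operatorname{index}(Q(x))\le\nu_0(Q')\le k.$$
By Lemma 5.5(ii), $\Sigma$ is solvable. So an unsolvable $\Sigma$ gives case (b). □

Case (b) counts non-positive eigenvalues because these instances always contain a singular positive semidefinite matrix, namely $M(0,0)$. Every nonsingular member of a no-instance has index greater than $n^c$.

## 6 Completeness of the tests

Call a test *sound* if it never fathoms an interval matrix containing a TS matrix. A complete test, in the sense of [15], is never inconclusive.

**Corollary 6.1** *(i) Fix $\varepsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, every sound test running in polynomial time on a Turing machine fails to fathom infinitely many $[M]$ with $\operatorname{index}([M])>n^{1-\varepsilon}$.*

*(ii) There is a complete test for the presence of a TS matrix that runs in polynomial space. Unless $\mathrm{NP}=\exists\mathbb R$, the presence of a TS matrix cannot always be shown by a certificate of polynomial length that is checked in polynomial time.*

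*Proof* A test with only finitely many failures in (i) could be corrected on those inputs, and would then solve the problem in Theorem 4.5. Part (ii) follows from Theorem 5.6 and $\exists\mathbb R\subseteq\mathrm{PSPACE}$. □

**Corollary 6.2** *For every fixed $j\ge1$, Theorems 4.5 and 5.6 hold with "nonsingular matrix of index $j$" in place of "TS matrix".*

*Proof* Append the diagonal block $-I_{j-1}$ to $[M]$. This adds $j-1$ to the order, to the index and to $\nu_0$ of every member. Membership in $\exists\mathbb R$ is proved as before. □

Table 1 compares the three reductions.

**Table 1** Hardness of detecting a TS matrix

| Result | Every member of a no-instance has | Hard for |
|---|---|---|
| [15, Theorem 7.4] | index 0 | NP |
| Theorem 4.5 | more than $n^{1-\varepsilon}$ negative eigenvalues | NP |
| Theorem 5.6 | more than $n^c$ non-positive eigenvalues | $\exists\mathbb R$ |

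## 7 Conclusions

Detecting a TS matrix in a symmetric interval matrix is $\exists\mathbb R$-complete, and it remains NP-hard when the only alternative is index greater than $n^{1-\varepsilon}$ throughout. These are worst-case statements about general interval matrices, and they do not limit the performance of tests on particular classes of Hessians.

Two questions are left open. The endpoints in Theorem 4.5 have polynomially many bits but can be exponentially large, so strong NP-hardness of that gap is not established. We have also not optimised $c$, and we do not know whether $\exists\mathbb R$-hardness holds with the gap $n^{1-\varepsilon}$.
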